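# Truncated Power Kernels for Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kendall and Mallows kernels are positive definite functions of the Kendall distance $d$ between rankings of $n$ items. We prove that every function of $d$ with nonnegative mean is positive definite, provided that its first $O(n\log\log n)$ derivatives alternate in sign. The usual embedding by pairwise comparisons requires $\binom n2$ derivatives, and we show that $n-2$ do not suffice. The criterion follows from a positivity theorem for the truncated powers $(1-d/t)_+^k$, valid at every radius $t$. When $t$ is at least a fixed fraction of the diameter, the critical exponent has order exactly $n$. This case covers real powers of the thresholded and of the absolute Kendall correlation.

## 1 Introduction

A ranking of $n$ items is an element of the symmetric group $\mathbb S_n$. Two rankings are commonly compared through their Kendall distance $d$, the number of pairs of items that they order differently. To use a similarity $f(d)$ in a kernel method, one must know that it is positive definite.

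Jiao and Vert [10, Theorem 1] proved this for the Kendall kernel $1-2d/N$, where $N=\binom n2$, and for the Mallows kernels $e^{-\lambda d}$, $\lambda\ge0$. Both facts also appear in the theory of Coxeter groups; see [4] and [3, Section 5]. For $\lambda>0$ the Mallows kernel is strictly positive definite [16, 12], and Mania et al. [12] also analyzed polynomials in the Kendall kernel. Bożejko, Gal and Młotkowski [3] characterized the functions of $d$ that are positive definite for all $n$ at once.

In a fixed dimension one expects a criterion of Pólya type, in which finitely many alternating derivatives imply positive definiteness. Such criteria rest on truncated powers of the distance, and are known for Euclidean spaces [1], the $\ell_1$ norm [2] and spheres [11]. Applied to the $N$ pairwise comparisons of a ranking, these results require exponents of order $n^2$. The theorem of FitzGerald and Horn on entrywise powers [6] requires an exponent that grows with the number of rankings. Positive definite thresholding of general correlation matrices is studied in [5]. We know of no earlier criterion of subquadratic order on $\mathbb S_n$.

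In this paper we obtain a criterion of order $O(n\log\log n)$. It contains the theorem of Jiao and Vert, yields kernels that vanish outside any prescribed ball, and is optimal up to a factor $O(\log\log n)$. For radii at least proportional to $n^2$, our bound is optimal up to a constant.

Section 2 gives the main theorem. Sections 3 and 4 extend it to multiply monotone functions and to powers of the Kendall kernel. Section 5 compares it with the hypercube and proves the lower bounds. The supporting lemmas are proved in the appendix.

## 2 Truncated power kernels for permutations

Throughout, $n\ge3$, and $C,c$ denote positive absolute constants that may change from line to line. For a pair $p=\{i<j\}$, let $x_p(\sigma)=\operatorname{sign}(\sigma(i)-\sigma(j))$. For a set $S$ of pairs, let $x_S=\prod_{p\in S}x_p$. Thus
$$d(\sigma,\sigma')=\#\{p:x_p(\sigma)\ne x_p(\sigma')\}.$$

We view a kernel as a matrix indexed by $\mathbb S_n$, and apply functions to it entrywise. For real $v$ we write $K[v]=v^\top Kv$, and $v_X=v\,1_X$ for $X\subset\mathbb S_n$. A kernel is *positive definite* if $K\succeq0$, and *strictly* so if it is also invertible. By the Schur product theorem, the entrywise product $\circ$ with a positive definite kernel preserves the order $\preceq$.

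We consider three kernels:

- the *Kendall kernel* $K_\tau=1-2d/N$;
- the *Mallows kernel* $K_s=e^{-sd}$, where we allow complex $s$;
- the *truncated power kernel* $A_{t,k}=(1-d/t)_+^k$, for real $t,k>0$.

**Theorem 1.** *There is an absolute constant $C_0$ such that $A_{t,k}$ is strictly positive definite on $\mathbb S_n$ whenever*
$$k\ \ge\ C_0\,n\log\Big(3+\min\Big\{\frac{n^2}{t},\ \log n\Big\}\Big).$$

The proof uses four lemmas. The first settles small radii.

**Lemma 1.** *If $k\ge n+2t$, then $A_{t,k}$ is strictly positive definite.*

For larger radii we write $A_{t,k}$ as an integral of Mallows kernels with complex parameter. The next lemma controls them far from the real axis.

**Lemma 2.** *For $0<\lambda\le4$, $v\neq0$ and $\theta\in\mathbb R$, we have $K_\lambda[v]>0$ and*
$$|K_{\lambda(1+\mathrm i\theta)}[v]|\le C^n(1+\theta^2)^{3n}K_\lambda[v].$$

Near the real axis, a bound on the size cannot determine the sign of the integral. The main step represents each quadratic form as an average of functions without zeros.

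**Lemma 3.** *There are absolute constants $z_0\in(0,\frac1{10}]$ and $C_1\ge1$ with the following property. Let $0<\lambda\le4$, $v\ne0$ and*
$$\nu=n\log(3+\min\{\lambda n,\log n\}).$$
*There are a random function $\psi$, holomorphic on $|z|<z_0$ and real for real $z$, and a random variable $\Lambda\ge\sup|\psi|$, such that*
$$K_{\lambda(1+z)}[v]=K_\lambda[v]\ \mathbb E\,e^{\psi(z)},\qquad \mathbb E\,e^{2\Lambda}\le e^{C_1\nu}.$$

Each such function is handled by a scalar saddle point estimate. Put $\theta_0=z_0/4$ and
$$J(\psi)=\int_{-\theta_0}^{\theta_0}\frac{e^{\mathrm ik\theta}}{(1+\mathrm i\theta)^{k+1}}\,e^{\psi(\mathrm i\theta)}\,d\theta .$$

**Lemma 4.** *There are absolute constants $\varepsilon,k_0>0$ such that, if $k\ge k_0$ and $\psi$ is holomorphic on $|z|<z_0$, real for real $z$, with $|\psi|\le\Lambda\le\varepsilon k$, then $J(\psi)\ge\frac12k^{-1/2}e^{-\Lambda}$.*

*Proof of Theorem 1.* Take $C_0$ large, so that in particular $k\ge2n$. By Lemma 1 we may assume $k<n+2t$. Then $\lambda:=k/t<4$. Since $\lambda n=(k/n)(n^2/t)$,
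$$\frac nk\le\frac\nu k\le\frac nk\log\frac kn+\frac1{C_0}\le\frac{1+\log C_0}{C_0}.\tag{1}$$

Laplace inversion of $s^{-k-1}$ along the line $s=\lambda(1+\mathrm i\theta)$ gives
$$A_{t,k}=\gamma_k\int_{\mathbb R}\frac{e^{\mathrm ik\theta}}{(1+\mathrm i\theta)^{k+1}}\,K_{\lambda(1+\mathrm i\theta)}\,d\theta,\qquad\gamma_k=\frac{\Gamma(k+1)e^k}{2\pi k^k}.$$
Fix $v\ne0$, take quadratic forms, and divide by $\gamma_kK_\lambda[v]$. By Lemma 2, the range $|\theta|>\theta_0$ contributes at most $C^ne^{-ck}$ in absolute value. By Lemma 3, the remaining range contributes $\mathbb EJ(\psi)$.

Markov's inequality gives $\mathbb P(\Lambda\le C_1\nu)\ge\frac12$, and (1) gives $C_1\nu\le\varepsilon k$. When $\Lambda\le\varepsilon k$ we apply Lemma 4. Otherwise we use $|J(\psi)|\le e^\Lambda\le e^{2\Lambda-\varepsilon k}$. Hence
$$\frac{A_{t,k}[v]}{\gamma_kK_\lambda[v]}\ \ge\ \frac{e^{-C_1\nu}}{4\sqrt k}-e^{C_1\nu-\varepsilon k}-C^ne^{-ck}.$$
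By (1) and $k\ge C_0$, the right side is positive once $C_0$ is large enough. □

## 3 Extension to multiply monotone functions

Mixing truncated powers over the radius gives the general criterion.

**Theorem 2.** *Let $m\ge1+C_0n\log(3+\log n)$ be an integer. Let $f\in C^m[0,N]$ satisfy $(-1)^jf^{(j)}\ge0$ for $1\le j\le m$. Then $f(d)$ is positive definite on $\mathbb S_n$ if and only if $\sum_\sigma f(d(\sigma,\mathrm{id}))\ge0$.*

*Proof.* Taylor's formula at $N$ gives
$$f(d)-f(N)=\sum_{j=1}^{m-1}\frac{(-1)^jf^{(j)}(N)}{j!}(N-d)^j+\int_0^N\frac{(-1)^mf^{(m)}(t)\,t^{m-1}}{(m-1)!}\,A_{t,m-1}\,dt .$$
The kernel $N-d=\frac12\sum_p(1+x_px_p^\top)$ and its integer powers are positive definite. By Theorem 1, so is $f(d)-f(N)$. Hence $f(d)$ is nonnegative on vectors orthogonal to the constants. The constant vector is an eigenvector of $f(d)$, with eigenvalue the stated sum. □

The choices $f(x)=e^{-\lambda x}$ and $f(x)=1-2x/N$ recover [10, Theorem 1]. In the second case the sum vanishes, because reversing a ranking replaces $d$ by $N-d$.

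## 4 Extension to powers of the Kendall kernel

For a fixed threshold on the Kendall correlation, a linear exponent suffices.

**Theorem 3.** *For $u\in[-1,1)$, the kernel $(K_\tau-u)_+^k$ is strictly positive definite for all real $k\ge C_0n\log\big(3+\frac6{1-u}\big)$. The kernels $|K_\tau|^k$ and $\operatorname{sign}(K_\tau)|K_\tau|^k$ are positive definite for all real $k\ge C_0n\log9$.*

*Proof.* We have $(K_\tau-u)_+^k=(1-u)^kA_{t,k}$ with $t=(1-u)N/2$. Since $n^2/t\le6/(1-u)$, Theorem 1 applies.

Now let $A=(K_\tau)_+^k$, and let $R$ be the permutation matrix that reverses rankings. It is a symmetric involution commuting with $A$, and $AR=(-K_\tau)_+^k$. The last two kernels are therefore $A(I\pm R)=\frac12(I\pm R)A(I\pm R)\succeq0$. □

## 5 Relation to kernels on the hypercube

The proof in [10] embeds $\mathbb S_n$ in $\{\pm1\}^N$. Write $\nabla f(x)=f(x)-f(x+1)$. Fourier expansion on this cube gives
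$$f(d)=\sum_S2^{-|S|}\,\mathbb E\big[\nabla^{|S|}f(Z_S)\big]\,x_Sx_S^\top,\qquad Z_S\sim\mathrm{Bin}(N-|S|,\tfrac12).$$
This proves the criterion of Theorem 2 with $m=N$. Formula (2) below shows that no smaller order works on the whole cube, so our results must use the transitivity of rankings. Conversely, the cubes contained in $\mathbb S_n$ give lower bounds.

**Theorem 4.** *Let $k>0$ be a non-integer.*

*(a) If $k<n-2$ and $t\ge N$, then $A_{t,k}$ is not positive definite. Consequently, the criterion of Theorem 2 fails for $m=n-2$.*

*(b) If $k<\lfloor n/2\rfloor-1$ and $t\ge n/2$, then none of $A_{t,k}$, $|K_\tau|^k$ and $\operatorname{sign}(K_\tau)|K_\tau|^k$ is positive definite.*

*Proof.* Let $j=\lfloor k\rfloor+2$ and $f(x)=(1-x/t)_+^k$. Suppose that $\{0,1\}^j$ embeds in $\mathbb S_n$ with distance $\sum_iw_i|\epsilon_i-\epsilon_i'|$, where $w_i>0$ and $\sum_i w_i\le t$. The vector $v(\epsilon)=(-1)^{\sum_i\epsilon_i}$, supported on this cube, satisfies
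$$f(d)[v]=2^j\int_{\prod_i[0,w_i]}(-1)^jf^{(j)}(u_1+\dots+u_j)\,du<0,\tag{2}$$
because $k(k-1)\cdots(k-j+1)<0$. When $\sum_iw_i=t$, the identity follows by monotone convergence.

For (a), we have $j\le n-1$. Start with item 1. For $i=1,\dots,j$, place item $i+1$ either above or below all earlier items, and keep the remaining items fixed on top. This gives $w_i=i$. The last assertion of (a) follows by taking $t=2N$ and $k=n-\frac52$.

For (b), use $j\le\lfloor n/2\rfloor$ disjoint adjacent transpositions, so that $w_i=1$. On this cube, the last two kernels coincide with $A_{N/2,k}$. □

## 6 Conclusion and discussion

The least order $m$ for which the criterion of Theorem 2 holds lies between $n-1$ and $O(n\log\log n)$. For each family in Theorem 3, with $u$ fixed, the exponent beyond which all real powers are positive definite is $\Theta(n)$.

Two questions remain. We have not removed the factor $\log\log n$ at intermediate radii; it enters only through (7) below. Also, the constant $C_0$ produced by the proof is large, and we do not know whether $m=n-1$ already suffices.

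## A Proof of lemmas

### A.1 Random cells

We represent the Mallows kernel by a random partition, in the spirit of random binning [14]. Identify a partial order $P$ on the items with its set of linear extensions. Let $\operatorname{inc}P$ and $\operatorname{cov}P$ count its incomparable pairs and its covering pairs.

A set $\omega$ of pairs partitions $\mathbb S_n$ into *$\omega$-cells*, according to the values $(x_p)_{p\in\omega}$. Every cell is a partial order. A given $P$ is an $\omega$-cell exactly when $\omega$ contains all its covering pairs and none of its incomparable pairs. If each pair lies in $\omega$ independently with probability $1-q$, two permutations share a cell with probability $q^d$. Thus
$$q^d=\sum_Pq^{\operatorname{inc}P}(1-q)^{\operatorname{cov}P}\,1_P1_P^\top.\tag{3}$$
The total orders in this sum show that $K_\lambda$ is strictly positive definite for $\lambda>0$.

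*Proof of Lemma 1.* Identity (3) is polynomial in $q$. Applying the linear map $q^j\mapsto f(j)$ gives
$$f(d)=\sum_P(\nabla^{\operatorname{cov}P}f)(\operatorname{inc}P)\,1_P1_P^\top .$$

We claim that $\operatorname{cov}P\le n+2\operatorname{inc}P$. Let $u(a)$, $l(a)$ and $\iota(a)$ count the upper covers of $a$, its lower covers, and the elements incomparable to it. Upper covers form an antichain, as do lower covers. So if $b$ covers $a$,
$$2\le\frac{u(a)}{l(b)}+\frac{l(b)}{u(a)}\le\frac{1+\iota(b)}{l(b)}+\frac{1+\iota(a)}{u(a)}.$$
Summing over covering pairs proves the claim.

Take $f(x)=(1-x/t)_+^k$. Terms with $\operatorname{inc}P\ge t$ vanish. The others have $j=\operatorname{cov}P<k$, and then
$$\nabla^jf(x)=\int_{[0,1]^j}(-1)^jf^{(j)}(x+u_1+\dots+u_j)\,du\ge0.$$
This is positive at $x=0$, so the total orders contribute a positive multiple of the identity. □

From now on, $\omega$ is random with $q=e^{-\lambda/2}$, and $w_P$ is the probability that $P$ is an $\omega$-cell. Thus $K_{\lambda/2}=\sum_Pw_P1_P1_P^\top$.

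### A.2 Comparison with a block diagonal kernel

For $\mu>0$, let $L=\min\{n,\lceil1/\mu\rceil\}$. Split the ranks into consecutive intervals of lengths $L_i\in[L,2L-1]$. A *class* $B$ consists of all permutations with a given assignment of items to intervals. Let $E_B$ be the set of pairs assigned to a common interval. Its size $|E|$ does not depend on $B$, and
$$\mu|E|\le\mu n(L-1)\le n.$$

Let $\delta(B,B')$ count the pairs outside $E_B\cup E_{B'}$ that $B$ and $B'$ order differently. On $B\times B'$ we have $\delta\le d\le\delta+2|E|$. Every class has at least $(L/e)^n$ elements. For $0<u\le\mu$,
$$\sum_{\sigma'}e^{-ud(\sigma,\sigma')}=\prod_{j=1}^n\sum_{i=0}^{j-1}e^{-ui}\le\min\{n,1+1/u\}^n\le(2\mu L/u)^n.$$
These facts give
$$\sum_{B'}e^{-u\delta(B,B')}\le(C\mu/u)^n\qquad(0<u\le\mu).\tag{4}$$

Let $W_\mu$ be the kernel that vanishes between different classes and equals $\sum_{S\subset E_B}\mu^{|S|}x_Sx_S^\top$ on $B\times B$. On the same block,
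$$K_s=\Big(\frac{1+e^{-s}}2\Big)^{|E|}\sum_{S\subset E_B}\tanh(s/2)^{|S|}x_Sx_S^\top\qquad(s\ge0).\tag{5}$$
In particular, $K_s[v_B]\le W_\mu[v_B]$ for $0\le s\le2\mu$.

**Lemma 5.** *If $0<\lambda\le\min\{4,\mu\}$, then $W_\mu\preceq(C\mu/\lambda)^{5n}K_\lambda$.*

*Proof.* Let $\Pi=\sum_B1_B1_B^\top$. Since $K_\lambda=K_{\lambda/2}\circ K_{\lambda/2}$, it suffices to prove the following two inequalities.

**(i) $\Pi\preceq(C\mu/\lambda)^{4n}K_{\lambda/2}$.** Let $\rho$ be the probability that the $\omega$-cell of $\sigma$ lies inside the class of $\sigma$. Relabeling items shows that $\rho$ does not depend on $\sigma$. If there is one interval, then $\rho=1$. Otherwise $L\ge1/\mu$, and the inclusion holds whenever three events occur in the ranking $\sigma$:

- each item that is not highest in its interval is joined by $\omega$ to a higher item of that interval;
- each item that is not lowest in its interval is joined to a lower item of that interval;
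- the highest item of each interval is joined to the lowest item of the next.

These events are increasing, hence positively correlated by Harris's inequality [8]. For $j\le L_i$ we have $j\lambda\le6$, and so $1-q^j\ge j\lambda/8$. Using $(L_i-1)!\ge(L_i/2e)^{L_i}$, we get
$$\rho\ge\prod_i\Big[(1-q)\prod_{j=1}^{L_i-1}(1-q^j)\Big]^2\ge\Big(\frac{\lambda L}{16e}\Big)^{2n}\ge\Big(\frac{c\lambda}\mu\Big)^{2n}.$$

Next, $\rho1_B=\sum_{P\subset B}w_P1_P$. The sum $\sum_{P\subset B}w_P$ is the expected number of cells inside $B$, which is at most $\mathbb E\,2^{|\omega\cap E_B|}\le e^n$. By Cauchy–Schwarz,
$$\rho^2\,1_B1_B^\top\preceq e^n\sum_{P\subset B}w_P1_P1_P^\top.$$
Summing over $B$ proves (i).

**(ii) $W_\mu\preceq(C\mu/\lambda)^n\,\Pi\circ K_{\lambda/2}$.** We first show that
$$x_S=\sum_{F\subset S,\ |F|<n}c_Fx_F\quad\text{with}\quad\sum_F|c_F|\le4^{|S|}.\tag{6}$$
The degree bound is classical [15]. To bound the coefficients we use the topological form of inclusion–exclusion, as in [13].

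Assume $S\ne\emptyset$. Let $P$ be an $S$-cell and $\pi\in P$, and view permutations as vectors in $\mathbb R^n$. To $p=\{i<j\}\in S$ attach the point $a_p=(\mathbf e_i-\mathbf e_j)/(\pi(i)-\pi(j))$. These points have coordinate sum 0 and inner product 1 with $\pi$, so they lie in an affine space of dimension $n-2$. Triangulate their convex hull without new vertices. Each face is then a subset of $S$ of size less than $n$.

For any permutation $\sigma$, the form $\langle\cdot,\sigma\rangle$ is nonzero at every $a_p$. It is positive at all vertices exactly when $\sigma\in P$. The part of the hull where it is negative is convex. This part deformation retracts onto the subcomplex spanned by the negative vertices, by shrinking the barycentric coordinates of the positive ones. That subcomplex is therefore empty if $\sigma\in P$, and contractible otherwise. Taking Euler characteristics gives
$$1_P(\sigma)=\sum_F(-1)^{|F|}\prod_{p\in F}\frac{1-x_p(\pi)x_p(\sigma)}2,$$
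where $F$ runs over all faces, including the empty one. There are at most $2^{|S|}$ faces, and $x_S$ is a signed sum of at most $2^{|S|}$ indicators $1_P$. This proves (6).

By (6) and Cauchy–Schwarz, $x_Sx_S^\top\preceq16^{|S|}\sum_{F\subset S,|F|<n}x_Fx_F^\top$. Hence, on $B\times B$,
$$W_\mu\preceq(1+16\mu)^{|E|}\sum_{F\subset E_B,\ |F|<n}(16\mu)^{|F|}x_Fx_F^\top\preceq e^{17n}(128\mu/\lambda)^nK_{\lambda/2}.$$
The last step uses (5) and $\tanh(\lambda/4)\ge\lambda/8$. □

*Proof of Lemma 2.* Strict positivity follows from (3). Put $s=\lambda(1+\mathrm i\theta)$ and $\mu=|s|$. On $B\times B'$,
$$K_s(\sigma,\sigma')=e^{-s\delta(B,B')}\prod_{p\in E_B\cup E_{B'}}\Big(\frac{1+e^{-s}}2+\frac{1-e^{-s}}2x_p(\sigma)x_p(\sigma')\Big).$$
The two coefficients have moduli at most $1$ and $\mu$. Expanding the product gives
$$|v_B^\top K_sv_{B'}|\le e^{-\lambda\delta(B,B')}\sum_{S\subset E_B\cup E_{B'}}\mu^{|S|}\,|x_S^\top v_B|\,|x_S^\top v_{B'}|.$$
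On $B$ we have $x_S=\pm x_{S\cap E_B}$, so
$$\sum_{S\subset E_B\cup E_{B'}}\mu^{|S|}(x_S^\top v_B)^2\le(1+\mu)^{|E|}W_\mu[v_B]\le e^nW_\mu[v_B],$$
and likewise for $B'$. Thus
$$|v_B^\top K_sv_{B'}|\le\tfrac12e^{n-\lambda\delta(B,B')}\big(W_\mu[v_B]+W_\mu[v_{B'}]\big).$$
Summing with (4) gives $|K_s[v]|\le(C\mu/\lambda)^nW_\mu[v]$. Lemma 5 and $(\mu/\lambda)^2=1+\theta^2$ finish the proof. □

### A.3 The representation near the real axis

Call $|p|=b-a$ the *length* of a pair $p=\{a<b\}$. We first show that a partial order of small diameter has few incomparable pairs at each scale. This is a variant of Fox's bipartite Dilworth theorem [7], and we include a proof.

**Lemma 6.** *Let $P$ be a partial order on $\{1,\dots,n\}$ that has the natural order as a linear extension. Let $D$ be the diameter of its set of linear extensions under $d$. For each integer $r\ge1$, the number $I(r)$ of incomparable pairs of length at most $r$ satisfies $I(r)\le C\sqrt{nrD}\,\log n$.*

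*Proof.* For an interval $V$, let $D_V$ be the largest number of inversions in a linear extension of $P|_V$. Disjoint intervals can be rearranged simultaneously, so $\sum_VD_V\le D$ for any partition into intervals.

We claim that $V$ contains at most $C|V|\sqrt{D_V}\log n$ incomparable pairs. Every pair of length at most $r$ lies within an interval of one of two partitions into intervals of size at most $2r$, offset by $r$. For each partition, Cauchy–Schwarz gives $\sum_V|V|\sqrt{D_V}\le\sqrt{2rnD}$. So the claim implies the lemma.

If $D_V=0$, then $P|_V$ is a chain. Otherwise let $M=\lfloor\sqrt{D_V}\rfloor+1$. We use the following property.

$(*)$ If $X,Y\subset V$ each have at least $M$ elements and $\max X<\min Y$, then $x\prec y$ in $P$ for some $x\in X$, $y\in Y$.

Indeed, if this failed, moving the upward closure of $X$ in $V$ to the top of $V$ would create at least $M^2>D_V$ inversions.

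By deleting elements one at a time, it suffices to find, in each nonempty $V'\subset V$, an element incomparable to at most $CM\log n$ elements of $V'$. Let $s=\lceil\log_2M\rceil$. We may assume that $V'$ contains consecutive blocks $Z_{-s},\dots,Z_s$ of $6M$ elements each, since otherwise any element will do.

Set $G_s=Z_s$. For $j=s-1,\dots,0$, we construct $G_j\subset Z_j$ with $|G_j|>5M$. For $X\subset Z_j$, let $\Gamma(X)$ be the set of elements of $G_{j+1}$ lying above some element of $X$ in $P$. Choose a largest $X_0\subset Z_j$ with $|X_0|\le2M$ and $|\Gamma(X_0)|\le2|X_0|$. Since $|G_{j+1}\setminus\Gamma(X_0)|>M$, property $(*)$ gives $|X_0|<M$. Put $G_j=Z_j\setminus X_0$. By maximality, $|\Gamma(X)|>2|X|$ for every nonempty $X\subset G_j$ with $|X|\le M$.

Iterating this expansion shows that every element of $G_0$ lies below at least $M$ elements of $Z_s$. Symmetrically, more than $5M$ elements of $Z_0$ each lie above at least $M$ elements of $Z_{-s}$. Some $x\in Z_0$ has both properties. By $(*)$, it is incomparable to fewer than $M$ elements after $Z_s$, and to fewer than $M$ elements before $Z_{-s}$. In total it is incomparable to at most $6M(2s+1)+2M$ elements of $V'$. □

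*Proof of Lemma 3.* Put $\eta=1/20$. In Steps 1–3 we fix a partial order $P$, of diameter $D=D_P$, and work with kernels on $P$. Choose $\pi\in P$ and label the items by their ranks in $\pi$. Let $h_p(\sigma)\in\{0,1\}$ indicate that $\sigma$ inverts $p$, and put
$$\ell=\sum_ph_p,\qquad y=\sqrt{\eta\lambda}\,h\in\mathbb R^N.$$
Primes denote evaluation at $\sigma'$, so that $d=\ell+\ell'-2\langle h,h'\rangle$.

**Step 1: a quadratic expression for $\ell$.** Call $p$ *short* if $|p|\le4/\lambda$. There are at most $4n/\lambda$ short pairs. Let $\mathcal F$ be the set of incomparable pairs that are not short; all have length at least 2. Put $H=\sum_{p\in\mathcal F}1/|p|$. We claim that
$$H\le C\nu+\lambda D.\tag{7}$$
Pairs of length at most $r_0$ contribute at most $n(1+\log(1+\lambda r_0))$ to $H$. Taking $r_0=n$ gives $H\le Cn\log(3+\lambda n)$. Alternatively, take $r_0=(1/\lambda+D/n)\log^2n$. By Lemma 6, the longer pairs then contribute at most
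$$\sum_{j\ge0:\,2^j>r_0}2^{1-j}I(2^j)\le C\sqrt{nD/r_0}\,\log n\le Cn.$$
Hence $H\le Cn\log(3+\log n)+n\log(1+\lambda D/n)$. The two bounds together prove (7).

For $a<b<c$, transitivity gives the Varchenko–Gelfand relation [15]
$$h_{ac}=h_{ac}h_{ab}+h_{ac}h_{bc}-h_{ab}h_{bc}.$$
Let $\beta$ be $\sqrt{\lambda/\eta}$ times the indicator vector of the short pairs. Define a symmetric matrix $Q$ by
$$\xi^\top Q\xi=\frac1\eta\sum_{\{a<c\}\in\mathcal F}\frac1{c-a-1}\sum_{a<b<c}(\xi_{ac}\xi_{ab}+\xi_{ac}\xi_{bc}-\xi_{ab}\xi_{bc}),\qquad\xi\in\mathbb R^N.$$
Comparable pairs are never inverted on $P$. Therefore
$$\lambda\ell=\beta^\top y+y^\top Qy\qquad\text{on }P.\tag{8}$$

Two distinct intersecting pairs determine their triple, so each entry of $Q$ receives at most one contribution. It follows that $\|Q\|_F^2\le3H/\eta^2$ and $|Q_{pp'}|\le1/(\eta\max\{|p|,|p'|\})$. A pair meets at most four pairs of each length. Hence
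$$\sum_{p'}|Q_{pp'}|\,|p'|^{-1/2}\le\frac4\eta\sum_{r\ge1}\frac{r^{-1/2}}{\max\{|p|,r\}}\le\frac{16}\eta|p|^{-1/2}.$$
Schur's test and (7) now give
$$\|Q\|_{\mathrm{op}}\le16/\eta,\qquad\mathcal I:=\|\beta\|^2+\|Q\|_F^2\le C(\nu+\lambda D).\tag{9}$$

**Step 2: Gaussian features.** For small real $z$, let $g_z$ be the density of $\zeta=X+\mathrm iY$, where
$$X\sim\mathcal N(-z\beta,\tfrac12I-zQ),\qquad Y\sim\mathcal N(0,\tfrac12I+zQ)$$
are independent. Let $\phi_\zeta(\sigma)=e^{\zeta^\top y(\sigma)}$. The Gaussian moment generating function and (8) give
$$\int\phi_\zeta\phi_\zeta^*\,g_z(\zeta)\,d\zeta=e^{\langle y,y'\rangle-z\lambda(\ell+\ell')}.$$
The kernel $T=e^{-\eta\lambda(\ell+\ell')}\circ K_{(1/2-\eta)\lambda}$ is positive definite, and $T\circ e^{2\langle y,y'\rangle}=K_{\lambda/2}$. So, on $P$,
$$K_{\lambda/2+\lambda z}=\sum_{m\ge0}\int\Big(1+\frac{2z}\eta\Big)^m\,M_{P,m,\zeta}\ g_z(\zeta)\,d\zeta,\tag{10}$$
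where the Hermitian kernels
$$M_{P,m,\zeta}=T\circ\frac{\langle y,y'\rangle^m}{m!}\circ\phi_\zeta\phi_\zeta^*\succeq0$$
do not depend on $z$.

**Step 3: the likelihood ratio.** Let $\chi_\zeta(z)=\log(g_z(\zeta)/g_0(\zeta))$, and write $\mathbb E_0$ for expectation under $g_0$. In an orthonormal eigenbasis of $Q$, the function $\chi_\zeta$ is a sum of $2N$ terms
$$(1-\kappa_j)(U_j^2-\tfrac12)-2\kappa_jz\beta_jU_j+\tfrac12(\log\kappa_j+1-\kappa_j)-\kappa_jz^2\beta_j^2,\qquad\kappa_j=\frac1{1-2z\alpha_j}.$$
Here the $U_j$ are independent $\mathcal N(0,\frac12)$ variables under $g_0$. The coefficients satisfy $|\alpha_j|\le16/\eta$ and $\sum_j(\alpha_j^2+\beta_j^2)\le2\mathcal I$.

For a small absolute $z_0$, this formula extends $\chi_\zeta$ holomorphically to a neighborhood of $|z|\le2z_0$. On that disc, the coefficients of $U_j^2-\frac12$ and $U_j$ are $O(z_0|\alpha_j|)$ and $O(z_0|\beta_j|)$. The deterministic part is $O(z_0^2(\alpha_j^2+\beta_j^2))$. For real $u,w$ with $|u|\le\frac12$,
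$$\mathbb E_0\,e^{u(U_j^2-1/2)+wU_j}=(1-u)^{-1/2}e^{-u/2+w^2/(4-4u)}\le e^{u^2+w^2}.$$
Consequently, if $z_0$ is small enough, $\mathbb E_0\,e^{\operatorname{Re}(\gamma\chi_\zeta(z))}\le e^{Cz_0^2\mathcal I}$ for $\gamma\in\{\pm16,\pm16\mathrm i\}$. Summing over these four values gives $\mathbb E_0\,e^{8|\chi_\zeta(z)|}\le4e^{Cz_0^2\mathcal I}$.

Let $\Lambda_\zeta=\sup_{|z|\le z_0}|\chi_\zeta(z)|$. By Cauchy's formula, it is at most twice the mean of $|\chi_\zeta|$ on $|z|=2z_0$. By Jensen's inequality and (9), we can fix an absolute $z_0\le\frac1{10}$ so small that
$$\mathbb E_0\,e^{4\Lambda_\zeta}\le4e^{2\eta(\nu+\lambda D)}.$$
We also require $|\log(1+2z/\eta)|\le\frac12\log2$ for $|z|\le z_0$.

For $F(\zeta)=\sum_\sigma u_\sigma\phi_\zeta(\sigma)$ with complex coefficients,
$$\mathbb E_0|F|^4=\sum_{\sigma_1,\dots,\sigma_4}u_{\sigma_1}u_{\sigma_2}\bar u_{\sigma_3}\bar u_{\sigma_4}\,e^{\langle y_1+y_2,\,y_3+y_4\rangle}\le\Big(\sum_{\sigma,\sigma'}u_\sigma\bar u_{\sigma'}e^{2\langle y,y'\rangle}\Big)^2,$$
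where $y_i=y(\sigma_i)$. This is a case of Janson's hypercontractive inequality [9]. To check it, multiply the kernel on $P\times P$ in the middle expression entrywise by $e^{\langle y_1-y_2,\,y_3-y_4\rangle}$, which dominates the constant kernel 1. Cauchy–Schwarz now yields
$$\mathbb E_0\big[e^{2\Lambda_\zeta}\phi_\zeta\phi_\zeta^*\big]\preceq2e^{\eta(\nu+\lambda D)}\,e^{2\langle y,y'\rangle}.\tag{11}$$

**Step 4: averaging over cells.** By (3),
$$K_{\lambda(1+z)}[v]=\sum_Pw_PK_{\lambda/2+\lambda z}[v_P].$$
Draw $(P,m,\zeta)$ with density $w_PM_{P,m,\zeta}[v_P]\,g_0(\zeta)/K_\lambda[v]$. By (10) at $z=0$, this is a probability density. Define
$$\psi(z)=m\log(1+2z/\eta)+\chi_\zeta(z),\qquad\Lambda=\tfrac m2\log2+\Lambda_\zeta .$$
Then (10) gives the required identity for real $z$. Once the moment bound is proved, both sides are holomorphic, and the identity extends to $|z|<z_0$.

Summing over $m$ and using (11), we obtain
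$$K_\lambda[v]\ \mathbb E\,e^{2\Lambda}\le2e^{\eta\nu}\sum_Pw_P\,e^{\eta\lambda D_P}\big(K_{\lambda/2}\circ e^{2\eta\lambda\langle h,h'\rangle}\big)[v_P].$$
We bound this using the classes of Section A.2 with $\mu=\lambda$.

Any two classes meeting $P$ have $\delta\le D_P$. By (4), at most $C^ne^{\eta\lambda D_P}$ classes meet $P$. By Cauchy–Schwarz, splitting $v_P$ into the vectors $v_{P\cap B}$ costs at most this factor.

On $P\cap B$, the functions $h_p$ with $p\notin E_B$ are constant, and at most $D_P$ of them equal 1. For $p\in E_B$ and $u\ge0$,
$$e^{uh_ph_p'}\preceq e^{uh_ph_p'}+(e^u-1)(1-h_p)(1-h_p')=e^u\,e^{-u|h_p-h_p'|}.$$
Thus $e^{2\eta\lambda\langle h,h'\rangle}\preceq e^{2\eta\lambda(D_P+|E|)}K_{2\eta\lambda}$ on $P\cap B$. Since $\eta=1/20$, we arrive at
$$K_\lambda[v]\ \mathbb E\,e^{2\Lambda}\le e^{C\nu}\sum_B\mathbb E_\omega\sum_{\omega\text{-cells }P}e^{\lambda D_P/5}K_{3\lambda/5}[v_{P\cap B}].\tag{12}$$

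Fix $B$. Let $R_B(\omega)$ be the largest $\delta(B,B')$ among classes $B'$ for which $\omega$ contains none of the pairs counted by $\delta(B,B')$. Every $\omega$-cell meeting $B$ has $D_P\le2R_B+4|E|$. By (4),
$$\mathbb E_\omega\,e^{2\lambda R_B/5}\le\sum_{B'}e^{(2/5-1/2)\lambda\delta(B,B')}\le C^n.$$

The variable $R_B$ depends only on $\omega\setminus E_B$. The sum $\sum_PK_{3\lambda/5}[v_{P\cap B}]$ over $\omega$-cells depends only on $\omega\cap E_B$, so the two are independent. By (3) and (5), that sum has mean $K_{11\lambda/10}[v_B]\le W_\lambda[v_B]$. The right side of (12) is therefore at most $e^{C\nu}W_\lambda[v]$. By Lemma 5, this is at most $e^{C_1\nu}K_\lambda[v]$. □

### A.4 The saddle point estimate

*Proof of Lemma 4.* The integral $J(\psi)$ is real by conjugate symmetry. Its integrand is $e^{\Phi(\mathrm i\theta)}$, where
$$\Phi(z)=k\varphi(z)+\psi(z)-\log(1+z),\qquad\varphi(z)=z-\log(1+z).$$
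Put $\delta=\varepsilon+1/k_0$, which we take small. By Cauchy's estimates, $\Phi/k-\varphi$ and its first three derivatives are $O(\delta)$ on $|z|\le z_0/2$. On this disc $\operatorname{Re}\varphi''\ge\frac34$, while $\varphi'(0)=0$ and $\varphi''(0)=1$. So $\Phi$ has a real critical point $x=O(\delta)$. Since $\varphi(x)\ge0$, we have $\Phi(x)\ge-\Lambda-1$.

Move the segment of integration to $x+\mathrm i[-\theta_0,\theta_0]$. Because $\operatorname{Re}\varphi(\pm\mathrm i\theta_0)=-\frac12\log(1+\theta_0^2)$, the two horizontal sides contribute at most $e^{-ck}$ for small $\delta$, with $c$ independent of $\delta$. On the new segment,
$$\operatorname{Re}\big(\Phi(x+\mathrm i\theta)-\Phi(x)\big)\le-\frac{k\theta^2}4,$$
and
$$\Phi\Big(x+\frac{\mathrm iu}{\sqrt k}\Big)-\Phi(x)=-\frac{u^2}2+O\Big(\delta u^2+\frac{|u|^3}{\sqrt k}\Big).$$
By dominated convergence, the new segment contributes $(\sqrt{2\pi}+o(1))k^{-1/2}e^{\Phi(x)}$ as $\delta\to0$, uniformly in $\psi$ and $k\ge k_0$. Hence, for small $\varepsilon$ and large $k_0$,
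$$J(\psi)\ge2k^{-1/2}e^{-\Lambda-1}-e^{-ck}\ge\tfrac12k^{-1/2}e^{-\Lambda}.\qquad\square$$
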